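# Matrix Product States are Restricted Boltzmann Machines of Subexponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasser, Pancotti, August, Rodriguez and Cirac identified Restricted Boltzmann Machines with a subclass of String-Bond States. They asked whether, conversely, some Matrix Product or String-Bond State can be approximated by such a machine only with exponentially many parameters. We show that no Matrix Product State of bounded bond dimension has this property. Every such state on $N$ spins is approximated to any fixed fidelity with $2^{o(N)}$ hidden units, with no assumption on its gap, its symmetries or the local basis. For String-Bond States of arbitrary geometry whose matrices lie in a fixed finite monoid, $2^{N^{1-c}}$ hidden units give infidelity $2^{-N^c}$. Approximation is essential: we give a state of bond dimension two whose exact representation needs $\Omega((4/3)^{N/4})$ hidden units, even with arbitrary complex weights. All three results are unconditional.

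## I. Introduction

A variational calculation can only be as accurate as its Ansatz allows, so it is useful to know what it costs to translate one class of wave functions into another. The question became prominent when Restricted Boltzmann Machines (RBM) joined Tensor Networks as a tool for many-body ground states [1].

One direction is well understood. Glasser et al. [2] proved that an RBM is a String-Bond State (SBS), that is, a product of Matrix Product States (MPS), with diagonal $2\times2$ matrices. Related mappings appear in Refs. [3,4]. In the other direction, Ref. [2] wrote every Jastrow state as an RBM with $N(N-1)/2$ hidden units, which Pei and Clark reduced to $N-1$ by allowing diverging weights [5]. For strings of non-commuting matrices, Ref. [2] left open whether an approximating RBM can be forced to have exponentially many parameters.

Deep networks represent MPS efficiently [6,7]. For shallow networks, upper bounds have required further structure, such as short-range conditional correlations [8], rapidly decaying weights [9] or bounded multiplicative Walshness [10]. The review [11] notes that no general rule for turning an MPS into an RBM is known, and we know of no earlier subexponential bound covering all MPS. The lower bounds of Refs. [6,12,13] rest on complexity assumptions or on limits to the size of the weights.

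Here we answer the question of Ref. [2] for MPS of bounded bond dimension. Our main result, Theorem 2, is that all of them are approximated by RBM with $2^{o(N)}$ hidden units. Theorem 1 gives a power saving in the exponent for SBS built from a finite monoid. Theorem 3 shows that exact representation can cost exponentially many hidden units already at bond dimension two.

The upper bounds come from approximating a long matrix product by a polynomial of sublinear degree. We use the probabilistic polynomials of Razborov and Smolensky [14], together with truncation and sampling ideas of Alman and Williams [15,16]. The step that handles continuous families of matrices is, to our knowledge, new.

Section II fixes notation and relates RBM to polynomials. Section III derives the upper bounds, beginning with the finite case. Section IV treats the example of bond dimension two. The appendices prove the approximation result for matrix products.

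## II. Networks, strings and polynomials

### A. The Ansatz classes

Let $s\in\{\pm1\}^N$, and consider states up to a nonzero scalar. An RBM with $M$ hidden units is

$$
\phi(s)=e^{\sum_j a_js_j}\prod_{i=1}^M\cosh\Big(b_i+\sum_j w_{ij}s_j\Big),
$$

with arbitrary complex parameters. An SBS with $K$ strings is

$$
\psi(s)=\prod_{i=1}^K \operatorname{Tr}\Big(X_i\prod_{j\in i}A_{i,j}^{s_j}\Big).\tag{1}
$$

Each string $i$ is an ordered subset of the spins, and the matrix $X_i$ fixes its boundary condition. An MPS is a single string through all spins, and its bond dimension is the size of the matrices.

The infidelity of $\phi$ and $\psi$ is $1-|\langle\phi|\psi\rangle|^2/(\|\phi\|^2\|\psi\|^2)$. If $\|\psi\|=1$, it is at most $\|\phi-\psi\|^2$. Matrices carry the Frobenius norm, which is submultiplicative and is multiplicative under tensor products. We write $\hat A=A/\|A\|$.

### B. Exponentials of polynomials are RBM

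Consider a scalar or matrix function of variables with finite ranges. It has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ variables. Degrees add under products, and do not grow under sums or complex conjugation. For spins this is the usual polynomial degree.

The following known construction (see Ref. [10]) turns low degree into a small RBM.

**Lemma 1.** *If $P(s)$ has degree at most $d$, with $1\le d\le N$, then $e^P$ is an RBM with at most $(eN/d)^d$ hidden units, each coupled to at most $d$ spins.*

*Proof.* The polynomial $P$ has at most $(eN/d)^d$ monomials $c\chi$, where

$$
\chi=\prod_{j\in S}s_j=\exp\Big[\frac{i\pi}{2}\sum_{j\in S}(1-s_j)\Big].
$$

Each contributes a factor $e^{c\chi}=\cosh c+\chi\sinh c$. If one coefficient vanishes, the factor is absorbed in the visible biases. Otherwise it is proportional to $1+e^{2\theta}=2e^\theta\cosh\theta$, with $\theta$ affine in the spins of $S$. This takes one hidden unit. ∎

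## III. From Tensor-Network states to Neural-Network states

### A. Finite-state SBS are subexponential RBM

Let $\Gamma$ be a finite monoid of matrices, such as a finite group.

**Theorem 1.** *There is $c=c(\Gamma)>0$ such that the following holds for all large $N$. Let $\psi\ne0$ be an SBS as in Eq. (1), with all $A_{i,j}^{s}\in\Gamma$, arbitrary $X_i$, and $K\le2^{N^c}$. Then some RBM with at most $2^{N^{1-c}}$ hidden units has infidelity at most $2^{-N^c}$ with $\psi$.*

Say that a random function computes $f$ *with error $\delta$* if, at each input, it equals $f$ with probability at least $1-\delta$. The *indicator vector* of $x\in\Gamma$ is $(\mathbf 1[x=\tau])_{\tau\in\Gamma}$.

**Lemma 2.** *There is $c_0>0$ such that the indicator vector of a product $x_1\cdots x_N$ in $\Gamma$ is computed with error $2^{-N^{c_0/4}}$ by a random function of degree $O(N^{1-c_0/2})$.*

*Proof.* Let $q=|\Gamma|$, and let $f$ be any function on $\Gamma^n$. Draw independent uniform guesses $C_1,\dots,C_n\in\Gamma$. Expand $f$ in products of the indicators $\mathbf 1[x_j=\tau]$ with $\tau\ne C_j$, using at most one for each $j$.

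If $z$ guesses are right, all products with more than $n-z$ factors vanish. By the Chernoff bound, $z\ge n/(2q)$ except with probability $e^{-n/(8q)}$. Truncating the expansion therefore computes $f$ with that error and with degree $(1-\frac1{2q})n$.

Choose $\ell$ with $(1-\frac1{2q})^\ell\le1/6$, and put $b=n^\ell$. Compose independent truncations along an $n$-ary tree of depth $\ell$, each node returning the indicator vector of its partial product. This computes a product of $b$ elements with degree $b/6$ and error $be^{-n/(8q)}$. Fix $n$ so large that this error is at most $\delta_0=1/(12b^2)$.

The polynomial $uv+vw+wu-2uvw$ returns a value in $\{0,1\}$ whenever two of its arguments equal that value. Applied entrywise to three independent copies, it triples the degree and reduces the error from $\delta$ to at most $3\delta^2$. Call this a vote.

Suppose that length $b^j$ is computed with degree $(b/2)^j$ and error $\delta_0$, as it is for $j=0$. One more composition handles length $b^{j+1}$ with error $2b\delta_0$. After a vote, the error is at most $12b^2\delta_0^2=\delta_0$ and the degree is at most $(b/2)^{j+1}$.

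Padding with identities gives degree $bN^{1-c_0}$ for every $N$, where $c_0=1/\log_2b$. A further $\lceil(c_0/4)\log_2N\rceil$ rounds of voting multiply the degree by at most $3N^{c_0/2}$ and give the stated error. ∎

*Proof of Theorem 1.* Take $c=c_0/5$ and $\delta=2^{-N^{c_0/4}}$. Let $y(s)=(y_{i,\tau}(s))$ list the indicator vectors of the matrix products along all strings. Lemma 2 computes $y$ with error $K\delta\le1/2$. Draw $N+2$ independent copies $y^{(a)}$.

With probability at least $3/4$, every configuration has a correct copy. With probability at least $1/2$, the set $\mathcal B$ of configurations with an incorrect copy has weight at most $2(N+2)K\delta<2^{-N^c}$ under $|\psi|^2/\|\psi\|^2$. Fix copies with both properties.

Let $\mathcal Z$ be the set of pairs $(i,\tau)$ with $\operatorname{Tr}(X_i\tau)=0$, and define

$$
P_\lambda=\sum_{(i,\tau)\notin\mathcal Z}y^{(1)}_{i,\tau}\log\operatorname{Tr}(X_i\tau)-\lambda\Big(\sum_a\|y^{(a)}-y^{(1)}\|^2+\sum_{(i,\tau)\in\mathcal Z}|y^{(1)}_{i,\tau}|^2\Big).
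$$

The bracket vanishes exactly when $s\notin\mathcal B$ and $\psi(s)\neq0$, and then $e^{P_\lambda}=\psi$. As $\lambda\to\infty$, $e^{P_\lambda}$ therefore tends to $\psi$ with its entries on $\mathcal B$ removed. A large finite $\lambda$ gives infidelity below $2^{-N^c}$. Since $P_\lambda$ has degree $O(N^{1-c_0/2})$, Lemma 1 gives the bound on $M$. ∎

### B. MPS of bounded bond dimension are subexponential RBM

We now allow arbitrary complex matrices, which may vary from site to site.

**Theorem 2.** *For every $D$ and all $\varepsilon,\gamma>0$ there is $N_0$ with the following property. Every nonzero MPS of bond dimension at most $D$ on $N\ge N_0$ spins has infidelity at most $\varepsilon$ with some RBM that has at most $2^{\gamma N}$ hidden units, each coupled to at most $\gamma N$ spins.*

Two obstacles appear. A partial product can no longer be guessed exactly, and a product can be much smaller than its factors. The following definition controls the second.

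A *chain* of dimension $D$ has a length $t$ that is a power of two. It consists of finite-valued random variables $x_1,\dots,x_t$, with any joint law, and $D\times D$ matrices $g_j(x_j)$ of norm one. We require $g=g_1\cdots g_t\ne0$ almost surely. Quantities that are undefined on null events are set arbitrarily there.

Write $g_I$ for the product over an interval $I$. A partition of $I$ into intervals $I_1,\dots,I_r$ has *cancellation ratio*

$$
\kappa=\frac{\|g_{I_1}\|\cdots\|g_{I_r}\|}{\|g_I\|}\ge1 .
$$

For $0<\alpha\le1$, the chain is *$\alpha$-tame* if $\mathbb E\,\kappa^\alpha\le2^r$ for every interval and every such partition. Markov's inequality then gives

$$
\Pr\big(\kappa>2^{(r+v)/\alpha}\big)\le2^{-v}.\tag{2}
$$

**Proposition 3.** *Fix $D,\alpha$ and $\rho,\varepsilon>0$. For all large $t$, every $\alpha$-tame chain of dimension $D$ admits a function $Q$ of degree at most $\rho t$ with $\Pr(\|Q-\hat g\|>\varepsilon)\le\varepsilon$.*

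The proof is in the appendices.

*Proof of Theorem 2.* We may assume $\varepsilon\le1/4$, and it suffices to reach infidelity $40\varepsilon$.

*Canonical form.* Normalize $\psi$. After replacing $D$ by $D^2$, it has open boundary conditions. Use the canonical form [17], in which all bond dimensions are at most $D$, the outer ones equal one, and $\sum_sA_j^sA_j^{s\dagger}=\mathbb 1$ on each bond. Append sites with a single state and matrix $(1)$ until the length is a power of two $N'<2N$. Pad all matrices with zeros to size $D\times D$.

Fix a power of two $k$ with $2/k\le\min(\gamma,1)$ and $(ek/2)^{2/k}\le2^\gamma$. Split the sites into $k$ blocks of length $t=N'/k$, with matrix products $H_1,\dots,H_k$. Set

$$
\Lambda=\prod_i\|H_i\|,\qquad F=\psi/\Lambda=(\hat H_1\cdots\hat H_k)_{11}.
$$

Then $|F|\le1$ where $\Lambda\neq0$, and $\psi=0$ elsewhere.

For any interval $I$, let $A_I$ be its matrix product. The sum $\sum_{s_I}\|A_I\|^2$ equals the bond dimension at the left end of $I$. Hence $\sum_s\Lambda^2\le D^k$. Let $\nu$ be the probability distribution proportional to $\Lambda^2$. It is a product over the blocks.

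*Each block is tame under $\nu$.* Write a block product as $A_{\rm left}A_IA_{\rm right}$. Summing its squared norm over the spins on the right removes $A_{\rm right}$. Submultiplicativity and a sum over the spins on the left then give the marginal bound $\nu(s_I)\le\|A_I\|^2$. Consequently

$$
\mathbb E_\nu\,\kappa^2\le\sum_{s_I}\prod_{a=1}^r\|A_{I_a}\|^2\le D^r .
$$

Rescaling the site matrices to norm one changes neither $\kappa$ nor $\hat H_i$. By Jensen's inequality, each block is an $\alpha$-tame chain with $\alpha=1/\log_2(2D)$.

*A polynomial logarithm.* Choose $\beta\in(0,1)$ with $\beta^2D^k\le\varepsilon$. Fix $\lceil1/\varepsilon\rceil$ disjoint open sectors of the complex plane. One of them contains $F(s)$ with probability at most $\varepsilon$ under $|\psi|^2$. Let $\mathcal K$ be the annulus $\beta\le|w|\le1$ with that sector removed.

Extend a continuous branch of $\arg w$ on $\mathcal K$ to a continuous real function $\theta$ on $\mathbb C$, and put

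$$
h(w)=\log\max\{\beta,\min(|w|,1)\}+i\theta(w).
$$

Thus $e^{h(w)}=w$ on $\mathcal K$ and $\operatorname{Re}h\le0$ everywhere. Let $f_0$ be a polynomial in $w,w^*$ within $\varepsilon/2$ of $h$ on $|w|\le3$. For large $l$, the polynomial $f=f_0-(|w|/2)^{2l}$ is within $\varepsilon$ of $h$ on $|w|\le3/2$, and satisfies $\operatorname{Re}f\le1$ on all of $\mathbb C$.

Choose $\varepsilon_1>0$ with $\varepsilon_1D^k\le\varepsilon$ such that

$$
|f(w')-h(w)|\le2\varepsilon\quad\text{whenever }|w|\le1,\ |w'-w|\le\varepsilon_1 .
$$

There are finitely many sectors, so $\varepsilon_1$ and a bound $d_f$ on the degree of $f$ can be chosen independently of $\psi$ and $N$.

*The network.* Apply Proposition 3 to each block with $\rho=1/(kd_f)$ and sufficiently small error. For large $N$, multiplying the $k$ approximations gives $\tilde F$ of degree at most $t/d_f$ with $\nu(|\tilde F-F|>\varepsilon_1)\le\varepsilon_1$. Define $\phi=\Lambda e^{f(\tilde F)}$. We bound $\|\phi-\psi\|^2$ on three sets.

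1. Where $|\tilde F-F|\le\varepsilon_1$ and $F\in\mathcal K$, we have $|\phi-\psi|\le4\varepsilon|\psi|$. This contributes at most $4\varepsilon$.
2. Where $|\tilde F-F|\le\varepsilon_1$ and $F\notin\mathcal K$, we have $|\phi-\psi|\le3\max(\beta\Lambda,|\psi|)$. Here either $|F|<\beta$ or $F$ lies in the removed sector. This contributes at most $9(\beta^2D^k+\varepsilon)\le18\varepsilon$.
3. Elsewhere $|\phi-\psi|\le4\Lambda$, because $\operatorname{Re}f\le1$. This contributes at most $16D^k\varepsilon_1\le16\varepsilon$.

Finally, replace every zero value of $\|H_i\|$ in $\Lambda$ by a positive number so small that $\|\phi-\psi\|^2\le40\varepsilon$. Then $\phi=e^P$, where $P=\sum_i\log\|H_i\|+f(\tilde F)$ has degree at most $t<2N/k$. Lemma 1 and the choice of $k$ complete the proof. ∎

## IV. Application to a chain of bond dimension two

We next show that neither theorem has an exact counterpart. Let $A^{+1}=J=\operatorname{diag}(1,-1)$, let $A^{-1}=R$ be the rotation of the plane by $2\pi/3$, and set

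$$
\psi(s)=e_2^{\mathsf T}A^{s_1}\cdots A^{s_N}e_1.\tag{3}
$$

These matrices generate the symmetric group $S_3$, so Theorem 1 applies. Their products of length two span all $2\times2$ matrices, so $\psi$ is a ground state of a gapped local parent Hamiltonian [18].

**Theorem 3.** *For even $N$, every RBM proportional to the state (3) has*

$$
M\ge\tfrac13\big[(4/3)^{N/4}-2\big].
$$

The proof is a covering argument for the nodes, in the spirit of lower bounds for exact hyperplane covers [19].

*Proof.* Let $h(s)=e_1^{\mathsf T}A^{s_1}\cdots A^{s_N}e_1$. The orbit of $e_1$ consists of three unit vectors at angles $2\pi/3$. Hence $h=1$ where $\psi=0$, and $h=-1/2$ elsewhere.

For $|z|=1$, put $B(z)=J+zR$. The matrices $JR$ and $RJ$ are symmetric and traceless, and

$$
B^\dagger B=2+2(\operatorname{Re}z)JR,\qquad BB^\dagger=2+2(\operatorname{Re}z)RJ .
$$

Since $\operatorname{Tr}(JR\,RJ)=\operatorname{Tr}R^2=-1$, we obtain

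$$
\|B(z)B(z')\|^2=8-4\operatorname{Re}z\operatorname{Re}z'\le12 .
$$

Grouping the sites in pairs gives, for all phases $u_j$,

$$
\Big|\sum_sh(s)\prod_ju_j^{s_j}\Big|\le\Big\|\prod_jB(u_j^{-2})\Big\|\le12^{N/4}.\tag{4}
$$

Taking $u_j=1$ shows that $\psi$ has at least $(2^N-2\cdot12^{N/4})/3$ zeros.

A hidden unit vanishes on the set $\mathcal H$ where $b-i\pi/2+\sum_jw_js_j=0$ in the group $\mathbb C/i\pi\mathbb Z$. Let $\omega$ be a Haar-random character of the discrete subgroup generated by $b-i\pi/2$ and the $w_j$. Then

$$
\mathbf 1_{\mathcal H}(s)=\mathbb E_\omega\Big[\omega(b-i\pi/2)\prod_j\omega(w_j)^{s_j}\Big].
$$

In an exact representation, $h=1$ on $\mathcal H$. So Eq. (4) gives $|\mathcal H|=\sum_sh(s)\mathbf 1_{\mathcal H}(s)\le12^{N/4}$. The visible factor never vanishes, so the $M$ sets $\mathcal H$ cover all zeros of $\psi$. Dividing the two counts proves the bound. ∎

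## V. Conclusion

The inclusion of RBM in SBS has an approximate converse at subexponential cost. It holds for every MPS of bounded bond dimension and for finite-state SBS of any geometry. The exact converse fails exponentially: the state (3) needs $2^{\Omega(N)}$ hidden units exactly, but only $2^{N^{1-c}}$ at infidelity $2^{-N^c}$.

These results concern expressive power and do not yield practical networks. The proof of Theorem 2 gives no useful rate for its $o(N)$. We have not treated polynomially growing bond dimension, or general SBS with continuous families of matrices. We also do not decide whether some MPS requires superpolynomially many hidden units at fixed fidelity. What Theorem 2 shows is that, for bounded bond dimension, no such lower bound can be of the form $2^{\Omega(N)}$.

## Appendix A: The scale of a product has low degree

The first lemma uses the sampling and interpolation idea of Ref. [15].

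**Lemma 4.** *Let $\Delta_1,\dots,\Delta_n$ be integer-valued functions of the random input $x$, each depending on at most $b$ variables. There is an event of probability at most*

$$
\Pr\big(\max_i|\Delta_i|>n^{1/8}\big)+2e^{-n^{3/8}/2}
$$

*outside which every function of $\Delta=\sum_i\Delta_i$ coincides with a function of degree at most $6n^{7/8}b$.*

*Proof.* Sample $r=\lceil n^{7/8}\rceil$ indices independently and uniformly. Let $\tilde\Delta$ be $n/r$ times the sum of the sampled terms. At an input with $\max_i|\Delta_i|\le n^{1/8}$, Hoeffding's inequality gives

$$
\Pr(|\tilde\Delta-\Delta|>r)\le2e^{-r^3/(2n^{9/4})}\le 2e^{-n^{3/8}/2}.
$$

By averaging, fix a sample for which $|\tilde\Delta-\Delta|>r$ has at most the stated probability over $x$.

Interpolate the given function on the integers in $[\tilde\Delta-r,\tilde\Delta+r]$, and evaluate the interpolating polynomial at $\Delta$. This polynomial has degree at most $2r$, and its coefficients depend on at most $rb$ variables. The total degree is at most $3rb$. ∎

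For a chain and a power of two $k\le t$, split $[1,t]$ into $k$ equal intervals and define

$$
e(I)=\lceil\log_2\|g_I\|\rceil,\qquad S_k=\sum_Ie(I),\qquad B=2^{-S_k}g .
$$

**Lemma 5.** *For an $\alpha$-tame chain:*

*(a) $\|B\|\le1$, and $\Pr(\|B\|<2^{-3k/\alpha})\le2^{-k}$.*

*(b) Outside one event of probability at most $\eta(k)$, each function $2^{aS_k}$, $a\in\mathbb R$, coincides with a function of degree at most $75k^{-1/8}t$. Here $\eta$ depends only on $\alpha$ and $k$, and decays faster than every power of $k$.*

*Proof.* We have $2^{-k}/\kappa\le\|B\|\le1$, so (a) follows from Eq. (2) with $r=v=k$.

For (b), note that $S_t=0$, so $S_k$ is the sum of the differences $S_n-S_{2n}$ over $n=k,2k,\dots,t/2$. Each difference is a sum of $n$ integers $e(I)-e(I')-e(I'')$, where $I',I''$ are the halves of $I$. Each integer depends on $t/n$ variables and lies in $[-2-\log_2\kappa,0]$, with $\kappa$ the cancellation ratio of this halving. By tameness, its modulus exceeds $n^{1/8}$ with probability at most $16\cdot2^{-\alpha n^{1/8}}$.

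Apply Lemma 4 to $2^{a(S_n-S_{2n})}$ for each $n$, and multiply. The degrees sum to at most $6t\sum_nn^{-1/8}\le75k^{-1/8}t$. The exceptional probabilities sum to at most

$$
\eta(k)=\sum_{n=k,2k,4k,\dots}\big(16n\,2^{-\alpha n^{1/8}}+2e^{-n^{3/8}/2}\big).\qquad∎
$$

## Appendix B: Products of matrices have sublinear degree

Call $\sigma\geq0$ *admissible* for $(D,\alpha)$ if the following holds. For every $\varepsilon>0$ and all large $t$, every $\alpha$-tame chain of dimension $D$ has a function $P$ of degree at most $\sigma t$ with

$$
\Pr(\|P-g\|>\varepsilon\|g\|)\le\varepsilon .
$$

Let $\sigma(D,\alpha)$ be the infimum of the admissible numbers, and put

$$
\sigma_*=\sup_{D,\alpha}\sigma(D,\alpha)\le1 .
$$

We will prove $\sigma_*\le\sigma_*/2$. All dimensions are treated together because testing a guess is a nonlinear operation, which becomes linear on tensor powers.

**Lemma 6.** *Fix $D,\alpha,k$ and $\xi,\varepsilon>0$. Let $f(B,C)$ be a continuous matrix-valued function of two $D\times D$ matrices in the closed unit ball. For all large $t$ and every $\alpha$-tame chain of dimension $D$, there is an event of probability at most $\varepsilon+\eta(k)$ with the following property. For each fixed $C$, outside that event, $f(B,C)$ is within $\varepsilon$ of a function of degree at most*

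$$
(\sigma_*+\xi+75k^{-1/8})\,t .
$$

*For $f(B,C)=B$, one may replace $\sigma_*$ by $\sigma(D,\alpha)$.*

*Proof.* Approximate $f$ uniformly to within $\varepsilon/2$ by a polynomial in the entries of $B$, $C$ and their conjugates. This leaves finitely many monomials in $B,B^*$, with coefficients bounded uniformly in $C$. A nonconstant monomial is an entry of

$$
2^{-(a+b)S_k}\,g^{\otimes a}\otimes(g^*)^{\otimes b}.
$$

The matrices $g_j^{\otimes a}\otimes(g_j^*)^{\otimes b}$ form an $\alpha/(a+b)$-tame chain. Its product can therefore be approximated with degree $(\sigma_*+\xi)t$ and arbitrarily small relative error and failure probability.

Lemma 5(b) supplies the scalar factor, with the same exceptional event for all monomials. Since $\|B\|\le1$, a small relative error is also a small absolute error. For $f=B$, only the original chain is used. ∎

**Lemma 7.** *For all $D,\alpha$, we have $\sigma(D,\alpha)\le\sigma_*/2$.*

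*Proof.* Write $\sigma=\sigma(D,\alpha)$, and fix $\vartheta\in(0,1)$ and $\xi>0$. Choose $\delta\in(0,1/2)$ with

$$
2^{2+3/\alpha}(2\delta)^\vartheta\le\tfrac12 .\tag{5}
$$

Put $L=\lceil1/\delta\rceil$. Let $p>0$ be the fraction of the unit sphere of $D\times D$ matrices that lies within distance $\delta$ of a given point on it. Note that $p$ does not depend on $\xi$.

Take a large power of two $k$, and put $n=k^{16}$. Split a chain of length $t=nm$ into $n$ blocks of length $m$. Below, $o(1)$ tends to zero as $k\to\infty$, uniformly over chains, provided $m$ is large enough in terms of $k$. Each block is itself an $\alpha$-tame chain. Let $B_j$ be its product, rescaled as in Lemma 5 with parameter $k$. Then $B_1\cdots B_n=2^{-S_{nk}}g$.

*Step 1: guessing the blocks.* Draw $C_1,\dots,C_n$ independently and uniformly from the unit sphere, and put

$$
\zeta_j=\mathbf 1\big[\|\hat B_j-C_j\|\le\delta\big],\qquad Z=\{j:\zeta_j=1\},\qquad z=|Z| .
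$$

Given $x$, the $\zeta_j$ are independent with mean $p$. Thus $Z$ is independent of $x$, and $|z-pn|\le n^{7/8}$ with probability $1-o(1)$.

Define

$$
u_j=\lceil L\log_2\|B_j\|\rceil\le0,\qquad B_j'=2^{-u_j/L}B_j,\qquad E_j=B_j'-C_j .
$$

Then $2^{-1/L}<\|B_j'\|\le1$. Hence $\|E_j\|\le2$ always, and $\|E_j\|\le2\delta$ for $j\in Z$.

Let $G$ be the ordered product with factor $B'_j$ on $Z$ and $B_j$ elsewhere. Then

$$
g=2^{S_{nk}}\,2^{\sum_j\zeta_ju_j/L}\,G .\tag{6}
$$

Since $u_j\le0$, Lemma 5(a) for the whole chain gives $\|G\|\ge2^{-3nk/\alpha}$ with probability $1-o(1)$.

*Step 2: removing most guessed blocks.* For $U\subseteq Y\subseteq\{1,\dots,n\}$ and $V$ disjoint from $Y$, let $W(Y,U,V)$ be the ordered product whose $j$th factor is

$$
C_j\ \text{ on }Y\setminus U,\qquad E_j\ \text{ on }U,\qquad \zeta_jB_j\ \text{ on }V,\qquad B_j\ \text{ elsewhere}.
$$

Expanding $B'_j=C_j+E_j$ gives $G=\sum_{U\subseteq Z}W(Z,U,\varnothing)$. Let $T$ be the part of this sum with $|U|\le\vartheta z$.

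Partition the chain into the blocks of $Z$ and the nonempty gaps that they leave. There are at most $2z+1$ parts. Let $\kappa$ be the cancellation ratio of this partition. Since $\|B_j'\|\ge1/2$, the norms of the products of the $B_j$ over the gaps multiply to at most $2^z\kappa\|G\|$. At most $2^z$ terms were discarded, each with more than $\vartheta z$ factors $E_j$. Therefore

$$
\|G-T\|\le4^z(2\delta)^{\vartheta z}\kappa\,\|G\| .
$$

Because $Z$ is independent of $x$, Eq. (2) applies conditionally on $Z$. It gives $\kappa\le2^{(3z+1)/\alpha}$ except with probability $2^{-z}$. By Eq. (5), with probability $1-o(1)$,

$$
\|G-T\|\le2^{1/\alpha-z}\|G\|=o(1)\|G\| .\tag{7}
$$

*Step 3: recognizing $Z$ from the other blocks.* If $|Y|=z$, then

$$
\mathbf 1[Y=Z]=\prod_{j\notin Y}(1-\zeta_j)=\sum_{\substack{V\cap Y=\varnothing\\|V|\le z}}(-1)^{|V|}\prod_{j\in V}\zeta_j ,
$$

since products of more than $z$ of the $\zeta_j$ vanish. Consequently $T=T_z$, where

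$$
T_y=\sum_{|Y|=y}\ \sum_{\substack{U\subseteq Y\\|U|\le\vartheta y}}\ \sum_{\substack{V\cap Y=\varnothing\\|V|\le y}}(-1)^{|V|}\,W(Y,U,V).\tag{8}
$$

A term of this sum does not depend on the blocks in $Y\setminus U$.

*Step 4: approximating the remaining factors.* Set $\varepsilon_2=2^{-3nk/\alpha}/(n^28^n)$. Choose a continuous cutoff $\mu:[0,2]\to[0,1]$ that equals one on $[0,\delta]$ and vanishes slightly beyond $\delta$. Make the transition so narrow that $\mu(\|\hat B_j-C_j\|)\ne\zeta_j$ has probability at most $n^{-2}$. The function $\mu(\|\hat B-C\|)B$, set to zero at $B=0$, is continuous.

For large $m$, Lemma 6 approximates $B_j$ and $\zeta_jB_j$ to within $\varepsilon_2$, with respective degrees

$$
(\sigma+\xi+o(1))m\qquad\text{and}\qquad(\sigma_*+\xi+o(1))m .
$$

All these approximations hold at once except with probability $2n(\varepsilon_2+\eta(k))+1/n=o(1)$.

Substitute them into Eq. (8), keeping each $E_j$ exact at degree $m$, and call the result $\tilde T_y$. There are at most $4^n$ terms, each with $n$ factors of norm at most two. Hence, with probability $1-o(1)$,

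$$
\|\tilde T_z-T_z\|\le n8^n\varepsilon_2\le\|G\|/n .\tag{9}
$$

For $|y-pn|\le n^{7/8}$, we use $|V|\le y$, $|U|\le\vartheta y$ and $\sigma\le\sigma_*$ to obtain

$$
\begin{aligned}
\frac{\deg\tilde T_y}{t}&\le\frac{(n-y)(\sigma+\xi)+y(\sigma_*-\sigma)+\vartheta y}{n}+o(1)\\
&\le(1-2p)\sigma+p\sigma_*+\vartheta p+\xi+o(1).
\end{aligned}\tag{10}
$$

*Step 5: restoring the scalars.* By averaging, fix the guesses so that the exceptional events above have total probability $o(1)$ over $x$. By Eqs. (6), (7) and (9), the function

$$
2^{S_{nk}}\;2^{\sum_j\zeta_ju_j/L}\sum_{|y-pn|\le n^{7/8}}\mathbf 1[z=y]\,\tilde T_y
$$

approximates $g$ with relative error $o(1)$ and failure probability $o(1)$.

Replace the first factor using Lemma 5(b). Replace the second factor and the indicators using Lemma 4, applied to $\Delta_j=\zeta_ju_j$ and to $\Delta_j=\zeta_j$. That lemma applies because Lemma 5(a) gives

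$$
\max_j|u_j|\le3kL/\alpha\le k^2=n^{1/8}
$$

for large $k$, except with probability $n2^{-k}=o(1)$. These replacements add degree $O(n^{-1/8})t$ and failure probability $o(1)$.

Given any target error, choose $k$ large and then let $m$ range over all large powers of two. By Eq. (10), the number $(1-2p)\sigma+p\sigma_*+\vartheta p+2\xi$ is admissible, so it is at least $\sigma$. Letting $\xi\to0$ and dividing by $2p$ gives $\sigma\le(\sigma_*+\vartheta)/2$. Finally let $\vartheta\to0$. ∎

*Proof of Proposition 3.* Taking the supremum in Lemma 7 gives $\sigma_*=0$. Choose $k$ so large that $75k^{-1/8}\le\rho/2$ and $\eta(k)+2^{-k}\le\varepsilon/2$. Apply Lemma 6, with $\xi=\rho/2$ and error $\varepsilon/2$, to

$$
f(B)=\frac{B}{\max(\|B\|,\,2^{-3k/\alpha})} .
$$

By Lemma 5(a), $f(B)=\hat g$ except with probability $2^{-k}$. ∎
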